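# Inverting Shapley Values Exactly: NP^PP-Completeness for Halfspaces and #P-Hardness for Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a vector of feature attributions, is there a linear classifier with exactly these Shapley values? De, Diakonikolas and Servedio asked for the complexity of this inverse problem, and conjectured that it is #P-hard for weighted voting games. The known hardness result requires the threshold to be supplied with the input. We prove the conjecture with the threshold free. For halfspaces with weights of either sign we determine the complexity exactly: the problem is NP^PP-complete. Both results come from one construction, which stores a counting problem in two layers of coalitions of equal Shapley weight. The construction also shows that $2^{n^{\Omega(1)}}$ halfspaces on $n$ features can have identical Shapley values.

## 1 Introduction

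Shapley values are a standard way to report how much each feature contributes to a prediction [11]. Such a report raises an inverse question: which models are consistent with it? For linear classifiers on Boolean features, this is the *inverse Shapley value problem*. It is the counterpart of the Chow parameters problem in learning theory [2, 14]. With nonnegative weights, it is the problem of designing a voting rule with prescribed power.

De, Diakonikolas and Servedio [4] gave an approximation scheme. They left the complexity of the exact problem open and conjectured that it is #P-hard. Diakonikolas and Pavlou [7] showed that a variant lies outside the polynomial hierarchy unless the hierarchy collapses. In their variant the normalized threshold is part of the input, and their proof uses the fact that the values then determine the game.

A free threshold changes the problem. A halfspace is determined by $n+1$ linear statistics, and its Shapley values reveal only $n-1$ of them. A reduction must therefore deal with unintended solutions at other thresholds. On the other hand, the two hidden statistics may be able to store a witness.

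**Our contributions.** Our construction resembles the layered view of Watson, Andreeva, Yang and Sarkar [16]. They group coalitions by size, and estimate Shapley values from small coalitions when marginal gains decay with size. We use layers to build games instead of evaluating them. All the freedom in our games lies in one layer and its complement. There the Shapley values become a system of linear equations with two hidden coordinates.

In Subsection 3.1 we encode counting problems as *flow systems*, and in Subsection 3.2 we embed flow systems in the two layers. This proves that recognizing the Shapley vectors of halfspaces is NP^PP-complete (Theorem 3.5).

In Subsection 3.3 we treat weighted voting games. We arrange that all but four players have marginal gains only in very low or very high layers. Their total value is then so small that every solution must share the top-level structure of the intended one. This proves the conjecture of [4] (Theorem 3.7).

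Further consequences are in Subsection 3.4, and related work is in Section 4. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Shapley value

Let $N$ be a set of $n$ players, or features, and write $w(S)=\sum_{i\in S}w_i$. A function $f:2^N\to\{0,1\}$ is a *halfspace* if, for some real $w$ and $\theta$, we have $f(S)=1$ exactly when $w(S)\ge\theta$. It is a *weighted voting game* if also $w\ge0$ and $0<\theta\le w(N)$. Its Shapley values are

$$\varphi_i(f)=\sum_{S\not\ni i}\frac{|S|!\,(n-|S|-1)!}{n!}\big(f(S\cup\{i\})-f(S)\big).$$

They sum to $f(N)-f(\emptyset)$. In a voting game, $\varphi_i$ is the probability that $i$ is *pivotal*, that is, turns $f$ from 0 to 1, when the players arrive in random order.

Layer $k$ consists of the coalitions of size $k$. For $0<k<n$, give it the weight

$$\mu_k=\frac{(k-1)!\,(n-k-1)!}{(n-1)!}=\mu_{n-k}.$$

Collecting the coefficient of $f(S)$ gives the following form of [4, Lemma 8]. For every $u$ with $u(N)=0$,

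$$\langle u,\varphi(f)\rangle=\sum_{0<|S|<n}\mu_{|S|}\,f(S)\,u(S).\tag{1}$$

Given affine functions $\ell_1,\ell_2,\dots$ of $1_S$ with no common zero, their *lexicographic rule* outputs 1 when the first nonzero $\ell_j(S)$ is positive. This rule is a halfspace, defined by $\sum_j\epsilon^j\ell_j$ for small $\epsilon>0$.

### 2.2 Counting problems

Our source instances are a circuit $\psi(s,y)$ with $s\in\{0,1\}^p$ and $y\in\{0,1\}^q$, and an integer $0\le T\le2^q$. Let $X(s)$ be the number of $y$ with $\psi(s,y)=1$.

Deciding whether $X(s)\ge T$ for some $s$ is NP^PP-complete [10]. For $p=0$ this decision problem is PP-complete [8], and computing $X$ is #P-complete [15]. All completeness claims for decision problems refer to polynomial-time many-one reductions.

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $\mu_k$ | Weight of layer $k$ | $a$ | Target Shapley vector |
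| $F_t$ | Total of block $t$ | $e$ | Flow |
| $K$ | Layer used by the embedding | $f_0$ | Baseline halfspace |

Table 1: Notation.

## 3 Reductions and analysis

### 3.1 Counting with flow systems

A *block* $t$ consists of 0/1 variables, linear equations on them, and a positive integer *total* $F_t$. The equations have the forms

$$z_1+z_2=2z_3+z_4,\qquad z_1+z_2=1,\qquad z_1=z_2,\qquad z_1=1.$$

These express AND gates, negations, copies and constants. So the accepted inputs of any circuit are in bijection with the solutions of a block, and any gate value can be made available as many variables. The solutions of a block are its *cells*.

A *wire* $\omega$ is a set of variables from distinct blocks, with an integer target $c_\omega$. Each variable lies on at most one wire.

Some blocks are *marked*. A marked block has $F_t=2^r$ with $r\ge1$, and a wired variable $v_t$ that equals 1 in exactly one solution $z_t$. It has $2^r$ additional *joined* cells, which are copies of $z_t$, and $2^r$ *spare* cells. Both kinds are indexed by $\{0,1\}^r$.

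**Definition 3.1 (Flow).** A flow gives each cell a weight $e\in[0,2]$, subject to three conditions.

1. The non-spare cells of block $t$ have total weight $F_t$.
2. On each wire, $\sum_{v\in\omega}\mathrm{mar}(v)=c_\omega$. Here $\mathrm{mar}(v)$ is the weight of the non-spare cells with $v=1$.
3. The joined and spare cells of a marked block $t$ together have weight $F_t$.

The flow is *balanced* if the joined cell and the spare cell with the same index always have weights summing to 1. With $\tau(e)=\min(e,2-e)$, its *score* at parameter $\beta$ is

$$\sum_{\text{cells}}\tau(e)+\beta\sum_{\text{spare cells}}e.$$

The two sums in the score will be the two statistics that Shapley values hide.

**Lemma 3.2.** From $(\psi,T)$ one can build in polynomial time a system of blocks and wires with these properties.

(a) If it has an integer flow, then $X(s)\ge T$ for some $s$.

(b) If $X(s)\ge T$, then for some $\beta<-1$ a unique flow maximizes the score. This flow is integral and balanced, and it determines $s$.

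(c) For $p=0$, no marked blocks are needed. In the flow of (b), the weights of $q+1$ explicit cells are twice the binary digits of $2^q-X$.

The proof places the candidate witnesses on a parabola in the plane of the two hidden statistics. Each witness is then singled out by its own slope $\beta$.

### 3.2 The layered embedding

Take two copies of the system. Write $t'$ for the twin of block $t$ and $\omega'$ for the twin of wire $\omega$. Put $\varepsilon_t=1$ in the first copy and $\varepsilon_t=-1$ in the second. The second copy lets us impose equations inside a block without revealing its marginals.

**Players.** There are three players $\infty,o,o^*$, and a *selector* $\sigma_t$ for each block. There are also the following disjoint *groups*, whose players may carry integer values.

- For each variable $v$, a pair $P_v$ with values $\pm1$. It is used by the block of $v$ and by its twin.
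- For each wire $\omega$ of each copy, a pair $W_\omega$ with values $\pm1$. It is used by the blocks of that copy that meet $\omega$.
- For each equation $E$ of each block $t$, a group $R_{t,E}$ with values $-5,\dots,5$. It is used by $t$.
- Singleton padding groups, including one player $\pi_t$ used only by $t$.

A marked block with $F_t=2^r$ also has a player $\rho_t$ and $r$ private *tail pairs*. Its *core* $C_t$ consists of $o^*$, $\rho_t$, all selectors except $\sigma_t$, the player of value $-\varepsilon_t$ in $P_{v_t}$, and some *core padding* players that belong to no group.

**Atoms.** Let $z$ be any assignment to the variables of $t$, not necessarily a solution. The coalition $A(t,z)$ contains $o$, $\sigma_t$, the padding used by $t$, and the players of value

- $\varepsilon_t(2z_v-1)$ in $P_v$;
- $2z_v-1$ in $W_\omega$, when $v\in\omega$;
- $\sum_v\alpha_v(2z_v-1)$ in $R_{t,E}$, when $E$ reads $\sum_v\alpha_vz_v=\gamma$.

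We call the player of value $2\gamma-\sum_v\alpha_v$ in $R_{t,E}$ *correct*. It is chosen exactly when $z$ satisfies $E$.

For marked $t$ and $j\in\{0,1\}^r$, let $B(t,j)$ be $C_t$ together with the player that $j$ picks from each tail pair.

The *atoms* are the sets $A(t,z)$, the sets $B(t,j)$, and the disjoint unions $A(t,z)\cup B(t,j)$ with $z_{v_t}=1$. A solution $z$ corresponds to $A(t,z)$, spare cell $j$ to $B(t,j)$, and joined cell $j$ to $A(t,z_t)\cup B(t,j)$.

We pad so that all $A$-sets and $B$-sets have one size $K$, and $n=3K$. To do this, first equalize sizes with private padding. Then add equally many players common to all $A$-sets and common to all cores, until $3K$ exceeds the number of players. Fill up with singleton groups used by no block. Every atom and every complement of an atom now has layer weight $\mu_K=\mu_{2K}$.

**Digits.** For a vector $x$ indexed by $N\setminus\{\infty\}$, put

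$$\tilde x=x-\sum_{t\text{ marked}}x(\rho_t)1_{C_t},\qquad \mathrm{val}(\Gamma)=\sum_{i\in\Gamma}\mathrm{value}(i)\,\tilde x(i).$$

The *digits* are the following linear forms, in this order.

- **D1.** $x(o^*)-\sum_tx(\rho_t)$.
- **D2.** $x(Q)-x(\rho_t)$ for each tail pair $Q$ of $t$, and $\tilde x(i)$ for each core padding player $i$.
- **D3.** $x(\pi_t)-\tilde x(\sigma_t)$ for each block $t$.
- **D4.** $x(o)-\sum_t\tilde x(\sigma_t)$.
- **D5.** $\tilde x(\Gamma)-\sum_{t\text{ uses }\Gamma}\tilde x(\sigma_t)$ for each group $\Gamma$.
- **D6.** $\mathrm{val}(W_\omega)-\mathrm{val}(W_{\omega'})-\sum_{v\in\omega}\mathrm{val}(P_v)$ for each wire $\omega$ of the first copy.
- **D7.** $\sum_v\alpha_v\mathrm{val}(P_v)-\mathrm{val}(R_{t,E})+\mathrm{val}(R_{t',E})$ for each equation $E$ of a block $t$ of the first copy.

In each digit $U$, give $\infty$ the coefficient that makes $U(N)=0$. Then $U(N\setminus S)=-U(S)$. The *baseline* $f_0$ is the lexicographic rule of the digits, followed by $1[\infty\in S]-\frac12$.

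**Target.** Define a vector $b$, with $b_\infty=0$, as the sum of the following contributions.

- Each block $t$ puts $F_t$ on $o$, on $\sigma_t$, on its padding and on its correct players.
- For each variable $v$ of a twin pair $t,t'$, both players of $P_v$ get $F_t$.
- In $W_\omega$, the player of value $1$ gets $c_\omega$, and the other gets $\sum_{t\text{ uses }W_\omega}F_t-c_\omega$.
- Each marked block $t$ puts $F_t$ on every player of $C_t$, and $F_t/2$ on each of its tail players.

The target vector is

$$a=\varphi(f_0)+\mu_K\Big(b-\frac{b(N)}{n}\mathbf 1\Big).\tag{2}$$

**Lemma 3.3.** The coalitions on which all digits vanish are $\emptyset$, $N$, the atoms and their complements. All digits vanish on $b$. The vector $a$ is computable in polynomial time.

For an atom $Y$, write $e_f(Y)=f(Y)+1-f(N\setminus Y)$.

**Lemma 3.4.**

(a) If any $f:2^N\to\{0,1\}$ has $\varphi(f)=a$, then $e_f$ is an integer flow on each copy.

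(b) Suppose that for some $\beta<-1$ a unique flow maximizes the score, and that it is integral and balanced. Then some halfspace $f$ has $\varphi(f)=a$, and $e_f$ equals this flow on both copies.

Part (a) applies Chow's argument [2] one digit at a time. Part (b) is linear programming duality. Together with Lemma 3.2, they give the first main result.

**Theorem 3.5.** Deciding whether a rational vector is the Shapley vector of a halfspace is NP^PP-complete. It remains NP^PP-hard under the promise that the vector comes either from a halfspace or from no Boolean function at all.

### 3.3 Weighted voting games

The digits above have coefficients of both signs. To obtain positive weights we put a four-player game in front of them.

Take $p=0$, so that no block is marked, and omit $o^*$, D1 and D2. Add two singleton groups used by all blocks. These two players and $o$ are the *minors*. The minors and $\infty$ form the *head*, and the other $m=n-4$ players are *inner*.

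Pad so that $K\ge10$ and $2^K\ge\max_i|b_i|$, and take $n=100K^3$ in place of $3K$. Atoms and their complements still have layer weight $\mu_K$. Begin the lexicographic rule with

$$\ell(S)=3\cdot1[\infty\in S]+|S\cap\text{minors}|-3,$$

followed by a new digit:

- **D0.** $\sum_{i\ne\infty}x(i)-Kx(o)$, extended to $\infty$ as before.

Define $f_0$ from this longer list, and define $a$ by (2). The first nonzero coefficient of every player is positive, so $f_0$ is a weighted voting game. We have $\ell(S)=0$ exactly when the head part of $S$ is $\{\infty\}$ or the set of all three minors.

Identity (1) cannot enforce $\ell$, because $\ell$ is not a linear form with zero sum. The layer structure enforces it instead.

**Lemma 3.6.** Every weighted voting game $f$ with $\varphi(f)=a$ agrees with $f_0$ wherever $\ell\neq0$.

In $f_0$, an inner player can be pivotal only in the lowest or highest $K$ layers. So the inner players have total value $O(K^3/n^3)$. The proof shows that any departure from the head structure either gives them at least $1/n^2$, or gives $\infty$ too little.

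**Theorem 3.7.** Deciding whether a rational vector is the Shapley vector of a weighted voting game, with any threshold, is PP-hard. Finding such a game is #P-hard under a reduction that makes a single call. This holds even under the promise that a solution exists with threshold between 49% and 51% of the total weight.

### 3.4 Properties and other observations

**Shapley values do not identify a halfspace.** Take $\psi\equiv1$, $q=1$ and $T=2$. Every $s\in\{0,1\}^p$ is then a witness. Lemmas 3.2(b) and 3.4(b) give $2^p$ distinct halfspaces with the same Shapley vector, on $n=\mathrm{poly}(p)$ features. In contrast, the Chow parameters always determine the halfspace [2].

**Finding is harder than checking.** The Shapley values of a given halfspace are computable with a #P oracle. By Theorem 3.5, such an oracle does not suffice to invert them in polynomial time unless $\mathrm{NP^{PP}}=\mathrm{P^{PP}}$.

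**Precision.** The reductions use exponentially small differences between values. They are consistent with the approximation scheme of [4].

## 4 Related Work

**Reconstructing halfspaces.** Chow [2] proved that the Fourier coefficients of degree at most one determine a halfspace. O'Donnell and Servedio [14] and De et al. [3] gave approximate reconstruction algorithms. De, Diakonikolas and Servedio [4] did so for Shapley values, and Bennett et al. [1] allowed some values to be missing.

**Hardness.** Computing the Shapley values of a voting game is #P-hard [5]. Gopalan, Nisan and Roughgarden [9] proved #P-hardness for the polytope of Chow parameters. The closest work is that of Diakonikolas and Pavlou [7], on the inverse problem with a given threshold. They also use weight vectors with zero sum to remove the hidden statistics. Confining a realization to the ties of a linear form is the method of Deza et al. [6] for hypergraph degree sequences. Packing many equations into the digits of one weight vector is standard in subset-sum reductions.

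**Layers.** Stratifying Shapley values by coalition size appears in Maleki et al. [12]. Watson et al. [16] combine it with diminishing marginal gains to concentrate on small coalitions. Lemma 3.6 uses such a concentration to constrain the solutions of the inverse problem.

## 5 Conclusion

Exact Shapley inversion is NP^PP-complete for halfspaces and #P-hard for weighted voting games. We have not determined the exact class for voting games: their decision problem is PP-hard and lies in NP^PP. The head of Subsection 3.3 fixes one of the two hidden statistics, and our encoding of a witness needs both.

**Social impact.** The results limit exact audits of reported attributions in the worst case. They are not a privacy guarantee, since approximate reconstruction may still be easy.

## References

[1] H. Bennett, A. De, R. Servedio, E.-V. Vlatakis-Gkaragkounis. Reconstructing weighted voting schemes from partial information about their power indices. COLT, 2021.

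[2] C. K. Chow. On the characterization of threshold functions. FOCS, 1961.

[3] A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.

[4] A. De, I. Diakonikolas, R. Servedio. The inverse Shapley value problem. ICALP, 2012; *Games and Economic Behavior*, 2017. arXiv:1212.5132.

[5] X. Deng, C. Papadimitriou. On the complexity of cooperative solution concepts. *Math. Oper. Res.*, 1994.

[6] A. Deza, A. Levin, S. Meesum, S. Onn. Optimization over degree sequences. *SIAM J. Discrete Math.*, 2018.

[7] I. Diakonikolas, C. Pavlou. On the complexity of the inverse semivalue problem for weighted voting games. AAAI, 2019. arXiv:1812.11712.

[8] J. Gill. Computational complexity of probabilistic Turing machines. *SIAM J. Comput.*, 1977.

[9] P. Gopalan, N. Nisan, T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. EC, 2015.

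[10] M. Littman, J. Goldsmith, M. Mundhenk. The computational complexity of probabilistic planning. *JAIR*, 1998.

[11] S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS, 2017.

[12] S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.

[13] S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.

[14] R. O'Donnell, R. Servedio. The Chow parameters problem. *SIAM J. Comput.*, 2011.

[15] L. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 1979.

[16] L. Watson, R. Andreeva, H.-T. Yang, R. Sarkar. Differentially private Shapley values for data evaluation. arXiv:2206.00511, 2022.

[17] A. Goldman, A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

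## A Proof of Lemma 3.2

Let $\Lambda$ be the least power of two greater than $2^{q+1}(p+2)$. The system has five kinds of blocks. Each wire uses fresh copies of its variables.

**Control block.** Its total is 1. Its solutions are the pairs $(s,d)$ with $s\in\{0,1\}^p$ and $0\le d\le2^q-T$. Reading $s$ as an integer, put

$$Z=1+d+2^{q+1}s.$$

This number determines $(s,d)$. The variables include the bits of $s$, $d$, $Z$ and $Z^2$, and their negations. A flow is a probability distribution on this block, and $\mathbb E$ denotes expectation under it. The block always scores 1.

**Amplifiers.** Let $v_0$ be a control variable, let $x=\mathbb Ev_0$, and let $u$ be a variable of another block. For $r\ge1$ and an integer $c$, we enforce

$$\mathrm{mar}(u)=c+2^rx$$

using blocks $L_1,\dots,L_r$.

Block $L_h$ has total $2^h$ and solutions $(v_h,y)\in\{0,1\}\times\{0,1\}^h$. Wire each of its variables $v_h\wedge y_1$ and $v_h\wedge\neg y_1$ to a separate copy of $\neg v_{h-1}$, with target $2^{h-1}$. Both variables then have marginal $\mathrm{mar}(v_{h-1})$, so $\mathrm{mar}(v_h)=2^hx$. Finally, wire $u$ to $\neg v_r$ with target $2^r+c$.

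Block $L_h$ scores at most $2^h$, with equality exactly when all its weights are at most 1. For $x\in\{0,1\}$, equality forces weight 1 on each cell with $v_h=x$, and 0 elsewhere. These weights satisfy the wires.

**Counting block.** Its total is $2^{q+1}$. Its *real* cells are the pairs $(s,y)$ with $\psi(s,y)=1$. Its *filler* cells of class $j$, for $0\le j\le q$, are the triples $(s,j,y)$ with $y\in\{0,1\}^j$. Let $\delta_j$ indicate class $j$. Amplifiers enforce

$$\mathrm{mar}(s_i)=2^{q+1}\,\mathbb Es_i,\qquad\mathrm{mar}(\delta_j)=2^{j+1}\,\mathbb Ed_j.$$

Hence the real cells have total weight

$$2(2^q-\mathbb Ed).\tag{3}$$

**Penalty blocks.** There is one for each bit of $Z^2$. Let $x$ be the expectation of that bit, and let $2^r$ be $\Lambda$ times its place value. The block has total $2^{r+1}$ and solutions $(v,y)\in\{0,1\}\times\{0,1\}^r$. We enforce $\mathrm{mar}(v)=2^r(1+x)$.

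Use $\tau(e)\le2-e$ on the cells with $v=1$, and $\tau(e)\le e$ on the others. The block then scores at most $2^{r+1}(1-x)$. For $x=0$, equality forces all weights to be 1. For $x=1$, the weights must be $2v$, and these attain equality.

In total the penalty blocks score at most a constant minus $2\Lambda\,\mathbb EZ^2$.

**Reward blocks.** These are the marked blocks, one for each bit of $Z$, with $x$ and $2^r$ defined in the same way. The block has total $2^r$. It has one solution with $v_t=1$ and $2^r$ solutions with $v_t=0$. We enforce $\mathrm{mar}(v_t)=2^rx$.

The joined cells have weight at most $2^rx$, so the spare cells have weight at least $2^r(1-x)$. Using $\tau(e)\le e$ and $\beta<-1$, the block scores at most

$$2^r+(1+\beta)2^r(1-x).$$

Equality requires all weights to be at most 1, and the original cell $z_t$ to have weight 0. For $x=1$, it therefore holds exactly when the joined cells have weight 1 and all others have weight 0. For $x=0$, it holds exactly when the spare cells and the cells with $v_t=0$ have weight 1 and all others have weight 0. Both cases are balanced.

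In total the reward blocks score at most a constant, depending on $\beta$, plus $|1+\beta|\,\Lambda\,\mathbb EZ$.

**Part (a).** An integer flow puts the whole control weight on one pair $(s,d)$. The counting block is then supported on cells with that $s$. By (3), $2(2^q-d)\le2X(s)$. Hence $X(s)\ge2^q-d\ge T$.

**Part (b).** Suppose $X(s^*)\ge T$. Put $d^*=2^q-X(s^*)$, let $Z^*$ be the corresponding value of $Z$, and take $\beta=-1-4Z^*$.

Let $\mathcal S$ consist of the counting cells with $s=s^*$ that are real, or are fillers of a class $j$ with $d_j^*=1$. It has exactly $2^q$ elements.

Define $e^*$ as follows. It puts weight 1 on the control cell $(s^*,d^*)$ and weight 2 on each cell of $\mathcal S$. On the amplifier, penalty and reward blocks it uses the equality cases above. This is a balanced integer flow, and its counting block scores 0.

Now let $e$ be any flow, and let $\eta$ be its control weight outside $(s^*,d^*)$. Its counting cells with $s\ne s^*$ weigh at most $p\,2^{q+1}\eta$. Its fillers of classes with $d_j^*=0$ weigh at most $2^{q+2}\eta$. So the weight outside $\mathcal S$ is at most $2^{q+1}(p+2)\eta$. This weight also equals $\sum_{\mathcal S}(2-e)$. The counting block therefore scores at most $2^{q+2}(p+2)\eta$.

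Adding the bounds for all blocks gives

$$
\begin{aligned}
\mathrm{score}(e)-\mathrm{score}(e^*)
&\le-2\Lambda(\mathbb EZ^2-Z^{*2})+4\Lambda Z^*(\mathbb EZ-Z^*)+2^{q+2}(p+2)\eta\\
&=-2\Lambda\,\mathbb E(Z-Z^*)^2+2^{q+2}(p+2)\eta.
\end{aligned}\tag{4}
$$

Since $\mathbb E(Z-Z^*)^2\ge\eta$, this is negative when $\eta>0$. When $\eta=0$, the counting weights are forced, and the equality cases show that only $e^*$ attains the score of $e^*$.

**Part (c).** For $p=0$, omit the reward blocks and their amplifiers. By (3), every flow has $\mathbb Ed\ge2^q-X=d^*$, and so $\mathbb EZ\ge Z^*$. The omitted term in the first line of (4) is then nonnegative, so (4) still holds. In $e^*$, any filler of class $j$ has weight $2d_j^*$. ∎

## B Proof of Lemma 3.3

**The ties.** By complementation it suffices to treat $x=1_S$ with $\infty\notin S$. Substitution shows that all digits vanish on the atoms. Conversely, suppose all digits vanish on $S$.

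By D1, the set $S$ contains at most one $\rho_t$, and it contains $o^*$ exactly when it contains one. By D2, it contains exactly the corresponding core padding and one player from each corresponding tail pair.

By D3, every $\tilde x(\sigma_u)$ lies in $\{0,1\}$. By D4, at most one equals 1; call that block *active*. If $\rho_t\in S$, then $\tilde x(\sigma_u)\le0$ for $u\ne t$, so only $t$ can be active.

By D5, $\tilde x$ sums to 1 on the groups used by the active block, and to 0 on the others. The only entry of $\tilde x$ that could still be negative is that of the core player in $P_{v_t}$, when $\rho_t\in S$. If this entry is $-1$, its partner has entry 1 and no block is active. Then $\tilde x$ is zero on every other group, and D6 fails on the wire of $v_t$.

So $\tilde x$ is a 0/1 vector that picks one player from each group of the active block. The pairs $P_v$ define an assignment $z$. Digits D6 and D7 say that the remaining choices are those of $A(t,z)$. If also $\rho_t\in S$, the core player has entry 0 in $\tilde x$, which means $z_{v_t}=1$. Thus $S$ is an atom or is empty.

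**The vector $b$.** The last contribution to $b$ is a combination of $B$-sets, so all digits vanish on it. The other contributions satisfy D1–D5 by their group totals. They satisfy D6 and D7 because $\mathrm{val}(P_v)=0$, and because twin groups receive equal values.

**Computing $a$.** We have $f_0(N\setminus S)=1-f_0(S)$. So it suffices to count the sets $S\not\ni\infty$ of each size whose first nonzero digit is a given digit with a given sign. We need this count both without restriction and with a given player required to be in $S$.

For D1–D6, each count is a sum of coefficients of products of explicit Laurent polynomials. One indeterminate records $|S|$, and another records the current digit. The product form arises as follows.

- For D1, the players are unconstrained.
- Once D1 vanishes, split according to which $\rho_t$, if any, lies in $S$. The constraints D2 and D3 then involve disjoint sets of at most two players. This covers the counts for D2, D3 and D4.
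- Once D4 vanishes, split according to the active block, if any. The constraints D5 then involve disjoint groups.
- Once D5 vanishes, the constraints D6 involve disjoint collections of at most two groups.

For D7, each earlier equation is satisfied by exactly one choice in its own group $R_{t,E}$, whatever the assignment $z$. The current digit depends on its own group and on at most four variables. Membership of the given player depends on at most four further variables or on one free choice. Enumerate these, and multiply by the number of free completions. ∎## C Proof of Lemma 3.4

For an atom $Y$, the baseline has $f_0(Y)=0$ and $f_0(N\setminus Y)=1$. Write

$$g(Y)=f(Y),\qquad g'(Y)=1-f(N\setminus Y),$$

so that $e_f=g+g'$.

Suppose $f$ agrees with $f_0$ except on atoms and their complements. Apply (1) with $u=1_{\{i\}}-1_{\{\infty\}}$. It shows that $\varphi(f)=a$ if and only if

$$\sum_Ye_f(Y)\,1_Y=b.\tag{5}$$

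**Equation (5) and flows.** Let $e$ be any $[0,2]$-valued solution of (5). Incorrect players of the groups $R_{t,E}$ have $b_i=0$, so only atoms that correspond to cells have positive weight. The coordinates $\rho_t$ give condition 3 of Definition 3.1. After the cores are subtracted, the coordinates $\sigma_t$ give condition 1. The pairs $W_\omega$ give condition 2. So $e$ is a flow on each copy.

Conversely, placing one balanced flow on both copies solves (5). Twin blocks choose opposite players of $P_v$, so each of these players receives $F_t$ apart from core contributions. Balance gives $F_t/2$ to each tail player. The remaining coordinates follow from conditions 1–3.

**Part (a).** Since $a(N)=1$, we have $f(\emptyset)=0$ and $f(N)=1$. For every digit $U$, equations (1) and (2) and Lemma 3.3 give

$$\sum_{0<|S|<n}\mu_{|S|}\big(f(S)-f_0(S)\big)U(S)=\mu_KU(b)=0.\tag{6}$$

Assume inductively that $f=f_0$ wherever an earlier digit is nonzero. On the remaining coalitions with $U(S)\ne0$, the baseline follows the sign of $U$. So every term of (6) is nonpositive, and all terms vanish. Hence $f=f_0$ wherever $U\ne0$ as well.

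It follows that $f$ differs from $f_0$ only on atoms and their complements. So (5) holds, and $e_f$ is an integer flow on each copy.

**Part (b).** Let $\mathcal P$ be the polytope of pairs $(g,g')$ of $[0,1]$-valued functions on atoms for which $e=g+g'$ solves (5). Over $\mathcal P$, maximize

$$\sum_Y\big(g(Y)-g'(Y)\big)+\beta\sum_Ye(Y).\tag{7}$$

For fixed $e$ we have $g-g'\le\tau(e)$, with equality only at $g=\min(e,1)$. Also, $\sum_Ye(Y)$ is a constant plus the total spare weight. So the best value of (7) for a given $e$ is a constant plus the scores of the two copies. By hypothesis, (7) therefore has a unique maximizer, and this maximizer is 0/1-valued.

We use strict complementary slackness [17]: a linear program with a finite optimum has primal and dual optima in which every tight inequality has a positive multiplier. Write our program in the variables $f(Y)$ and $f(N\setminus Y)$, and let $u_i$ be the multipliers of (5). The reduced cost of $f(S)$ is the affine function

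$$c(S)=1+\beta-2\beta\cdot1[\infty\in S]+\sum_{i\ne\infty}u_i\big(1[i\in S]-1[\infty\in S]\big).$$

Since the primal optimum is unique, $c$ is positive where the optimum is 1 and negative where it is 0. Moreover, $c(\emptyset)=1+\beta<0$ and $c(N)=1-\beta>0$.

Let $f$ be the lexicographic rule of the digits followed by $c$. It is a halfspace. It equals the optimum on atoms and their complements, and equals $f_0$ elsewhere. By (5), $\varphi(f)=a$. ∎

## D Proof of Theorem 3.5

Given $(\psi,T)$, compute $a$ by Lemmas 3.2 and 3.3. If some $X(s)\ge T$, then Lemmas 3.2(b) and 3.4(b) give a halfspace with Shapley vector $a$. If any Boolean function has Shapley vector $a$, then Lemmas 3.4(a) and 3.2(a) give an $s$ with $X(s)\ge T$.

For membership in NP^PP, every halfspace has integer weights and threshold with $O(n\log n)$ bits each [13]. Guess them. Each $n!\,\varphi_i$ is a difference of two #P functions, so it can be computed with a PP oracle and compared with the input. The same argument applies to weighted voting games. ∎

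## E Proof of Lemma 3.6

**The target is close to the baseline.** Since $n=100K^3$ and $K\ge10$,

$$\|a-\varphi(f_0)\|_\infty\le2^{K+1}\mu_K\le2^{K+1}(K/n)^{K-1}\le n^{-4}.$$

**Three properties of the target.**

(i) *The three minors have equal values in $a$.* Both $f_0$ and $b$ are symmetric in the minors.

(ii) *$a_\infty>1/2$.* In $f_0$, player $\infty$ is pivotal whenever exactly one or two minors precede it. This has probability $1/2$. It is also pivotal when its predecessors are exactly the three minors, because that coalition has size less than $K$ and loses by D0. This has probability at least $6/n^4$.

(iii) *The inner values of $a$ sum to less than $1/n^2$.* An inner player can be pivotal in $f_0$ only when the head players preceding it are exactly the minors, or exactly $\infty$.

In the first case, D0 shows that its position $k$ among the inner players is at most $K-2$. Fix the order of the inner players, which determines $k$. The probability that exactly the minors precede position $k$ is

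$$\frac{k(k+1)(k+2)(m-k+1)}{(m+1)(m+2)(m+3)(m+4)}\le\frac{K^3}{(n-2)^3}.$$

The second case is symmetric under complementation. So the inner values of $a$ sum to at most $2K^3/(n-2)^3+n^{-3}<n^{-2}$.

**Consequences for $f$.** Let $f$ be a weighted voting game with $\varphi(f)=a$. If $w_i\ge w_j$, then (1) expresses $\varphi_i-\varphi_j$ as a positive combination of the nonnegative numbers $f(S\cup\{i\})-f(S\cup\{j\})$, over sets $S$ avoiding $i$ and $j$. By (i), $f$ is therefore symmetric in the minors.

Let $H$ be a set of two head players. Suppose $f(H\cup Y)$ is not constant as $Y$ ranges over sets of inner players. Then every order of the inner players has a position $k$ at which this function turns from 0 to 1. The head players preceding that position are exactly $H$ with probability

$$\frac{k(k+1)(m-k+1)(m-k+2)}{(m+1)(m+2)(m+3)(m+4)}\ge\frac{2m}{n^3}\ge\frac1{n^2}.$$

This contradicts (iii). So on coalitions with exactly two head players, $f$ ignores the inner players.

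If $\infty$ with one minor loses, then $\infty$ can be pivotal only after at least two minors. If two minors win, it can be pivotal only after at most one minor. Either case gives $\varphi_\infty(f)\le1/2$, contradicting (ii).

So $\infty$ with one minor always wins, and two minors alone in the head always lose. By monotonicity, $f=1$ where $\ell>0$ and $f=0$ where $\ell<0$. ∎

## F Proof of Theorem 3.7

**The earlier lemmas carry over.** All atoms have size $K$ and contain all three minors. Digit D0 vanishes on them and on $b$. By Appendix B, the common zeros of $\ell$ and the digits are exactly the atoms and their complements.

The baseline remains computable: split according to the head part of $S$, and note that D0 is then determined by $|S|$.

The halfspace built for Lemma 3.4(b) now begins with $\ell$ and D0, so its weights are positive. As the lexicographic parameter $\epsilon$ tends to 0, its threshold tends to half of its total weight.

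The induction for Lemma 3.4(a) applies to every $f$ that agrees with $f_0$ where $\ell\ne0$. By Lemma 3.6, this includes every weighted voting game with Shapley vector $a$.

**Deciding.** If $X\ge T$, then Lemmas 3.2 and 3.4(b) give a weighted voting game with Shapley vector $a$. If such a game exists, then Lemmas 3.6, 3.4(a) and 3.2(a) give $X\ge T$. This proves PP-hardness.

**Finding.** Take $T=0$, so that the promise holds. Let $f$ be any weighted voting game with $\varphi(f)=a$. Choose a representation $(w,\theta)$ in which no coalition has weight exactly $\theta$.

The pair $(g,g')$ of $f$ lies in $\mathcal P$. Consider the objective $\sum_Sf(S)(w(S)-\theta)$, summed over atoms and their complements. The game $f$ maximizes each term separately, so it is the unique maximizer over $\mathcal P$.

On $\mathcal P$, both $\sum_Ye(Y)w(Y)=\langle w,b\rangle$ and $\sum_Ye(Y)=b_o$ are constant. The objective therefore equals a constant plus

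$$\kappa\sum_Y\big(g(Y)-g'(Y)\big),\qquad\kappa=\tfrac12w(N)-\theta.$$

There are three cases.

- If $\kappa>0$, then $f$ maximizes (7), so $e_f=e^*$ on both copies.
- If $\kappa<0$, exchange $g$ and $g'$. This preserves $\mathcal P$ and $e$ and reverses the sign of the sum, so again $e_f=e^*$.
- If $\kappa=0$, uniqueness makes $\mathcal P$ a single point, and again $e_f=e^*$.

Now evaluate $f$ on the atoms of the $q+1$ cells from Lemma 3.2(c). The results are the binary digits of $2^q-X$. So one solution of the inverse problem determines $X$ in polynomial time. ∎
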